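# Training Time up to Absolute Constants for Asynchronous Federated Learning with Gradient Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous federated learning (AFL), each device must divide its time between computing and uploading. Song et al. bound the convergence of AFL with periodic aggregation in terms of these two choices and tune them heuristically. We determine the optimal training time without logarithmic gaps. Our method, FedTempo, sends each device a randomly chosen recent model and extrapolates its reports, which makes staleness errors on different time scales almost orthogonal. Under mean-square smoothness and without bounded gradients, its training time is minimax optimal over unbiased compressors, up to absolute constants, for every profile of computation and upload times. When every local loss is smooth, a second schedule is faster and attains the optimal coefficient of the square-root rate, again up to an absolute constant. The lower bounds cover randomized algorithms with arbitrary local updates.

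## 1 Introduction

Devices in AFL differ in data, computing speed and bandwidth. More local work and milder compression improve a report, but also make it staler. Song et al. [1] study this trade-off in their FedLuck framework. Their main theorem assumes bounded gradients. Its corollary states a $T^{-1/2}$ rate whose coefficient contains $\tau_{\max}^2(\sigma^2+\zeta^2+G^2)/(k\sqrt\delta)$. Here $\tau_{\max}$ is the largest staleness, $k$ the local work and $\delta$ the compression rate, while $\sigma,\zeta,G$ bound the noise, heterogeneity and gradients.

Several lines of work sharpen parts of this picture. Compressed AFL has been analyzed without bounded gradients [2,3]. Malenia SGD [4], Ringleader ASGD [5] and Leon SGD [6] have wall-clock guarantees for heterogeneous data, governed by the slowest device and the mean computation time. Shadowheart SGD [7] balances computation and compression optimally among centralized methods when all devices share one distribution, and leaves heterogeneous data open. M4 [8] handles heterogeneous data with compression, but its time bound is for equal devices.

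These results leave a question: **when data, processors and links all differ, what is the shortest possible training time, and which schedule attains it?** Our contributions are as follows.

- We propose FedTempo and prove a convergence bound for arbitrary per-device parameters (Theorem 1). It needs no gradient bound, and it replaces $\tau_{\max}$ by a per-device convergence factor.
- Under mean-square smoothness, which is weaker than the smoothness assumed in [1], we give a four-term formula for the minimax time, sharp up to absolute constants (Theorem 2).
- Under the smoothness assumption of [1], we prove a smaller upper bound and show that its leading term is sharp (Theorem 3). Fractional powers of $\log N$ can appear in the true complexity.

Our messages combine difference compression from MARINA and DASHA [9,10] with local momentum as in [8,11]. The server stores reports as in gradient-table methods [5]. Sampling a random point of the path is related to [12], and Lemma 1 is an almost-orthogonality argument of Cotlar–Stein type. The lower bounds use the chains, gates, Bernoulli oracles and random rotations of [13,14], the alternating chains of [15], and the combined sampling and upload delays of [7].

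## 2 Preliminaries and Problem Formulation

### 2.1 Federated Learning

A server and $N\ge2$ devices minimize $F=\frac1N\sum_iF_i$ on $\mathbb R^d$, starting from $w^0$ with $F(w^0)-\inf F\le\Delta$. The goal is a point $\hat w$ with $\mathbb E\|\nabla F(\hat w)\|^2\le\varepsilon^2$. With $L$ and $\sigma$ as in Sec. 3.2, put

$$K=L\Delta/\varepsilon^2,\qquad \lambda=\sigma/\varepsilon .$$

The letters $c,C$ denote positive absolute constants, and $\lesssim,\asymp,O(\cdot)$ hide only such constants.

### 2.2 AFL with Periodic Aggregation

We use the costs of [1]. Device $i$ needs time $\alpha_i>0$ for a stochastic gradient and $\delta\beta_i>0$ for an upload at rate $\delta\in(0,1]$. Downloads are free. Uploads pass through independent compressors satisfying

$$\mathbb E\,\mathcal C_\delta(x)=x,\qquad \mathbb E\|\mathcal C_\delta(x)-x\|^2\le(1/\delta-1)\|x\|^2. \tag{1}$$

Random sparsification satisfies (1). So does top-$k$ with $k=\lceil\delta d\rceil$, after a shared Haar rotation $O$ and the rescaling of [16]:

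$$\mathcal C_\delta(x)=\frac{\|x\|^2}{\|\mathrm{top}_k(Ox)\|^2}\,O^\top \mathrm{top}_k(Ox).$$

Indeed, its law is invariant under orthogonal maps fixing $x$, its inner product with $x$ is $\|x\|^2$, and its squared norm is at most $\|x\|^2/\delta$. Our schedules use $\delta\ge N^{-3/2}$, so rounding $\delta d$ at most doubles the cost when $d\ge N^{3/2}$.

Our server updates once per round of length $\tilde T$. The lower bounds allow more general randomized algorithms:

- Each device makes uninterrupted oracle calls, one at a time, at arbitrary points and with fresh samples.
- In parallel, it uploads arbitrary vectors, one at a time. The server sets the start times and rates, with finitely many uploads in finite time.
- The server outputs $\hat w$.

The **minimax time** $\mathcal T^*$ is the least time in which such an algorithm reaches the goal in every dimension, for all admissible losses, oracles and compressors. Taking the worst case over compressors follows [15].

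## 3 The Joint Approach to Local Computation and Gradient Compression

We first give two consequences of our results, and then present the framework.

### 3.1 Illustrative Examples of Motivation

**The two resources interact.** Take $\alpha_i=1$, $\beta_i=N$, $\lambda^2=N^{3/2}$ and strongly heterogeneous data. Under mean-square smoothness, time $O(K\sqrt N)$ would suffice if either computing or uploading were negligible. With both costs present, the minimax time is of order $KN^{3/4}$.

**Many speed classes matter at once.** Take $\alpha_i=(N/i)^2$, smooth local losses, $\sigma>0$ and small $\varepsilon$. In units of $K\lambda^2/N$, the guarantees of [4–6] are of order $N$. The minimax time is of order $\log^{3/2}N$.

### 3.2 Our Proposed AFL Framework: FedTempo

**Theoretical Analysis.** We use the following assumptions.

**Assumption 1** (Bounded local variance). Stochastic gradients are unbiased, and $\mathbb E\|\nabla F_i(w,\xi)-\nabla F_i(w)\|^2\le\sigma^2$. (The variance condition in [1] is printed without the squares. We use the standard form.)

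**Assumption 2** (Bounded heterogeneity). $\|\nabla F_i(w)-\nabla F(w)\|\le\zeta_i$ for all $w$, with $\frac1N\sum_i\zeta_i^2\le\zeta^2$.

**Assumption 3** (Smoothness). Every $\nabla F_i$ is $L$-Lipschitz.

**Assumption 3′** (Mean-square smoothness). $\frac1N\sum_i\|\nabla F_i(w)-\nabla F_i(w')\|^2\le L^2\|w-w'\|^2$ for all $w,w'$.

Assumption 3 implies Assumption 3′, and either makes $F$ $L$-smooth.

Fix an integer $s\ge0$ and an active set $A$ with $|A|\ge N-3s$. Each $i\in A$ has a batch size $k_i$, a rate $\delta_i$ and a period $\tau_i$. The period is a power of two with $k_i\alpha_i+2\delta_i\beta_i\le\tau_i\tilde T$. Put

$$a_i=\min\{1,(s+1)\delta_i/2\}.$$

Set $w^t=w^0$ for $t<0$. Dropping the device index, let block $n$ be the set of rounds $I_n=\{n\tau,\dots,(n+1)\tau-1\}$.

> **Algorithm 1: FedTempo**
>
> **Cycle 0, before round 0.** The device averages $k$ stochastic gradients at $w^0$ to obtain $y_0=h_0$. It uploads $h_0$ at rate $\max\{\delta,1/(s+1)\}$. The server stores the result as $\hat h_0=g_0=g_{-1}$.
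>
> **Device, cycle $n\ge1$, run during $I_{n-1}$.**
> 1. Receive $w^{r_n}$, with $r_n$ drawn independently and uniformly from $I_{n-2}$.
> 2. Average $k$ stochastic gradients at $w^{r_n}$ to obtain $y_n$.
> 3. Set $h_n=h_{n-1}+\sqrt a\,(y_n-h_{n-1})$.
> 4. Let $o_n=\hat h_{n-1}$ if $s=0$, and $o_n=0$ otherwise.
> 5. Upload $m_n=\mathcal C_\delta(h_n-h_{n-1}+a(h_{n-1}-o_n))$ and $m_n'=\mathcal C_\delta(y_n-h_n)$.
>
> **Server.** On receipt, set $\hat h_n=(1-a)\hat h_{n-1}+ao_n+m_n$ and $g_n=\hat h_n+m_n'$. In round $t$, set
> $$w^{t+1}=w^t-\eta g^t,\qquad g^t=\frac1{|A|}\sum_{i\in A}\big(3g_{i,\lfloor t/\tau_i\rfloor}-2g_{i,\lfloor t/\tau_i\rfloor-1}\big).$$

Unlike FedLuck, FedTempo keeps state and evaluates all $k_i$ gradients at the received model.

Let $n_i$ be the number of active devices with period $\tau_i$. The **convergence factor** of device $i$ is

$$\phi_i=\tau_i^2\Big(n_i+\frac1{a_i\delta_i}\Big).$$

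A device's staleness is thus amplified only by the devices that share its period.

**Theorem 1.** Let Assumptions 1 and 2 hold. Put $\Lambda^2=N^{-2}\sum_{i\in A}\phi_i$ under Assumption 3, or $\Lambda^2=N^{-1}\max_{i\in A}\phi_i$ under Assumption 3′. If $s\le cN$, $\eta\le c/(L(1+\Lambda))$ and $T$ is a multiple of every period, then

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(w^t)\|^2\lesssim\frac{\Delta}{\eta T}+\frac{\sigma^2}{N^2}\sum_{i\in A}\frac1{k_i\delta_i}+\frac{s\zeta^2}{N}.$$

To choose the parameters, put $\gamma_i=\alpha_i\beta_i$. Sort each of the lists $\alpha,\beta,\gamma$ separately, and write $\alpha_{(m)}$ for the $m$-th largest entry, which has *rank* $m$. Let $\Psi_s$ and $\Phi_s$ be the sums of the two columns below. All sums and maxima run over $s<m\le N$.

| Term | $\Psi_s$ (Assumption 3′) | $\Phi_s$ (Assumption 3) |
|---|---|---|
| Delay | $\max\sqrt{m/N}\,\alpha_{(m)}$ | $\frac1N\big(\sum m\alpha_{(m)}^2\big)^{1/2}$ |
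| Upload | $\beta_{(s+1)}/\sqrt{N(s+1)}$ | $\frac1N\big(\frac1{s+1}\sum\beta_{(m)}^2\big)^{1/2}$ |
| Sampling | $\frac{\lambda^2}{N^{5/2}}\sum\sqrt m\,\alpha_{(m)}$ | $\frac{\lambda^2}{N^3}\big(\sum(m\alpha_{(m)}^2)^{1/3}\big)^{3/2}$ |
| Joint | $\frac{\lambda}{N^{3/2}}\big(\sum m\gamma_{(m)}\big)^{1/2}$ | $\frac{\lambda}{N^2}\sum(m\gamma_{(m)})^{1/2}$ |

Let $\Theta$ be $\Psi_s$ or $\Phi_s$, according to the assumption. Let $A$ contain the devices whose three ranks all exceed $s$, and choose

$$\tilde T=4\Theta,\qquad k_i=\lceil\tau_i\Theta/\alpha_i\rceil,\qquad\delta_i=\min\{1,\tau_i\Theta/\beta_i\}. \tag{2}$$

Suppose device $i$ has rank $m$ in $\alpha$ and rank $m'$ in $\gamma$. Under Assumption 3′, let $\tau_i$ be the least power of two that is at least

$$\sqrt{N/\min\{m,m'\}}. \tag{3}$$

Under Assumption 3, replace (3) by

$$\max\Big\{1,\ \frac{\alpha_{(m)}}{\Theta},\ \frac{N(\alpha_{(m)}/m)^{1/3}}{\sqrt{Z_\alpha}},\ \frac{N(\gamma_{(m')}/m')^{1/4}}{\sqrt{Z_\gamma}}\Big\}, \tag{4}$$

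where $Z_\alpha=\sum_{m>s}(m\alpha_{(m)}^2)^{1/3}$ and $Z_\gamma=\sum_{m>s}(m\gamma_{(m)})^{1/2}$.

**Corollary 1.** Let $s\le\min\{cN,N\varepsilon^2/\zeta^2\}$ and $\eta=c/L$. With these parameters, a uniformly chosen iterate satisfies $\mathbb E\|\nabla F(\hat w)\|^2\lesssim\varepsilon^2$ after time $O((K+N)\Theta)$.

For the optimality results, write $s(u)=\lfloor uN\varepsilon^2/\zeta^2\rfloor$. There are absolute constants $c,C$ such that both theorems below hold whenever $K\ge CN$ and $\zeta^2\ge4C\varepsilon^2$.

**Theorem 2.** Under Assumptions 1, 2 and 3′, for all $(\alpha_i,\beta_i)_{i\le N}$ and $\sigma\ge0$,

$$cK\,\Psi_{s(C)}\le\mathcal T^*\le CK\,\Psi_{s(c)}.$$

The two sides differ only by absolute factors in time and accuracy. In particular, $\mathcal T^*\asymp K\Psi_0$ when $\zeta^2>CN\varepsilon^2$.

**Theorem 3.** Under Assumptions 1, 2 and 3, for all $(\alpha_i,\beta_i)_{i\le N}$ and $\sigma\geq 0$,

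$$cK\,\frac{\lambda^2}{N^3}\Big(\sum_{m>s(C)}(m\alpha_{(m)}^2)^{1/3}\Big)^{3/2}\le\mathcal T^*\le CK\,\Phi_{s(c)}.$$

The lower bound holds even with instantaneous, lossless communication.

Fix $\sigma,\zeta>0$. For small $\varepsilon$ we have $s(C)=0$, and the sampling term dominates $\Phi_0$. Hence, for all large times $\mathcal T$, the best achievable value of $\mathbb E\|\nabla F(\hat w)\|^2$ is, up to absolute constants,

$$\sigma\sqrt{\frac{L\Delta\,\alpha_*}{N\mathcal T}},\qquad\alpha_*=\frac1{N^2}\Big(\sum_{m=1}^N(m\alpha_{(m)}^2)^{1/3}\Big)^{3/2}. \tag{5}$$

The proofs are in Appendices A and B.

## 4 Comparison with Baselines

Our comparison is analytical. We omit the time needed to send a single coordinate.

**FedLuck.** The coefficient in (5) contains no maximum staleness, compression rate, heterogeneity or gradient bound. All four enter the coefficient in [1].

**Uncompressed methods.** On a star network, Leon SGD [6] takes time $O(K(\alpha_{\max}+\beta_{\max}+\lambda^2\bar\alpha/N))$, where $\bar\alpha$ is the mean of the $\alpha_i$. The bounds of [4,5] are the same without the upload term. Our $\Psi_0$ is never of larger order, because its joint term is at most $(\beta_{\max}\lambda^2\bar\alpha/N)^{1/2}$. With one dominant straggler, each of its other three terms gains a factor $\sqrt N$. The lower bounds in [4,6] constrain only the smoothness of $F$, so there is no conflict.

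**Compressed methods.** For equal devices, put $X=\lambda^2\alpha/N$. Theorem 2 gives

$$\mathcal T^*\asymp K\Big(\alpha+\beta\min\Big\{\frac1{\sqrt N},\frac{\zeta}{N\varepsilon}\Big\}+X+\sqrt{\beta X}\Big).$$

With free downloads, M4 [8] has the bound $O(K(\alpha+\beta/\sqrt N+X+(\beta^2X)^{1/3}))$. At $\alpha=X=\beta/N$, we gain a factor of at least $N^{1/6}$. At $\zeta\asymp\varepsilon$, our formula recovers the rate that Shadowheart SGD [7] attains for identical data.

## 5 Conclusion

Random reads and extrapolation keep delays on different time scales from accumulating. This yields the minimax training time under mean-square smoothness, and the optimal leading coefficient under device-wise smoothness.

Some questions remain open. Under Assumption 3, we have not shown that the three lower-order terms of $\Phi_s$ are sharp. The lower bounds involving $\beta_i$ concern the worst compressor satisfying (1), and a specific encoder might do better. All our lower bounds use high dimension and do not impose a prescribed gradient bound.

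## Appendix A. Proofs of the Upper Bounds

Put $\mu_i^t=\nabla F_i(w^t)$ and

$$S_i=\sum_{t<T}\|\mu_i^{t+1}-\mu_i^t\|^2,\qquad S=\sum_{t<T}\mathbb E\|w^{t+1}-w^t\|^2,\qquad R=\sum_{t<T}\mathbb E\|\nabla F(w^t)\|^2 .$$

All second moments are finite by induction. For a fixed device, let $\bar\mu_n$ be the average of $\mu^t$ over $I_n$. For $t\in I_n$,

$$3g_n-2g_{n-1}-\mu^t=(3\xi_n-2\xi_{n-1})-b^t, \tag{6}$$

where $\xi_n=g_n-\bar\mu_{n-2}$ and $b^t=\mu^t-3\bar\mu_{n-2}+2\bar\mu_{n-3}$. Note that $\xi_{-1}=\xi_0$.

For any choice of $t_n\in I_n$, Cauchy–Schwarz gives

$$\sum_{n<T/\tau}\|\mu^{t_n}-\mu^{t_{n-1}}\|^2\le4\tau S_i. \tag{7}$$

By convexity, (7) also holds for the block averages.

**Lemma 1.** Along every trajectory, $\sum_{t<T}\|\sum_{i\in A}b_i^t\|^2\lesssim\sum_{i\in A}n_i\tau_i^2S_i$.

*Proof.* Use the $\ell_2$ norm on sequences indexed by $0\le t<T$. For a power of two $\kappa$ dividing $T$, let $E_\kappa$ be the orthogonal projection that averages over aligned blocks of length $\kappa$.

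If $\kappa\le\tau_i$, then $b_i-\mu_i$ is constant on these blocks, so

$$\|(I-E_\kappa)b_i\|=\|(I-E_\kappa)\mu_i\|\le\kappa\sqrt{S_i}.$$

Next put $p_n=\bar\mu_n+\bar\mu_{n-1}-2\bar\mu_{n-2}$. The average of $b_i$ over $I_n$ is $p_n-p_{n-1}$, and (7) gives $\sum_n\|p_n\|^2\lesssim\tau_iS_i$. For $\kappa\ge\tau_i$, these averages telescope within each block of length $\kappa$. Therefore

$$\|E_\kappa b_i\|^2\le4\frac{\tau_i^2}{\kappa}\sum_n\|p_n\|^2\lesssim\frac{\tau_i^3}{\kappa}S_i .$$

Taking $\kappa=\tau_i$ in both estimates gives $\|b_i\|\lesssim\tau_i\sqrt{S_i}$.

If $\tau_i\le\tau_j$, choose $\kappa\in[\tau_i,\tau_j]$ within a factor two of $\sqrt{\tau_i\tau_j}$. Then

$$|\langle b_i,b_j\rangle|\le\|E_\kappa b_i\|\|b_j\|+\|b_i\|\|(I-E_\kappa)b_j\|\lesssim(\tau_i/\tau_j)^{1/4}\,\tau_i\tau_j\sqrt{S_iS_j}.$$

With $X_l=\sum_{i:\tau_i=2^l}\tau_i\sqrt{S_i}$, it follows that

$$\Big\|\sum_ib_i\Big\|^2\lesssim\sum_{l,l'}2^{-|l-l'|/4}X_lX_{l'}\lesssim\sum_lX_l^2\le\sum_in_i\tau_i^2S_i.\qquad\square$$

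**Lemma 2.** For each active device, with $M=T/\tau$,

$$\tau\sum_{n=0}^{M-1}\mathbb E\|\xi_n\|^2\lesssim\frac{T\sigma^2}{k\delta}+\frac{\tau^2}{a\delta}\mathbb ES_i+s(T\zeta_i^2+R)+\frac\tau\delta L\Delta .$$

*Proof.* Put $v=\sigma^2/k$, $e_n=\hat h_n-h_n$ and, for $n\ge1$, $z_n=y_n-h_{n-1}$. Then $\xi_n$ is the sum of three parts: $y_n-\bar\mu_{n-2}$, the compression error of $m_n'$ (absent for $n=0$), and $e_n$. The first part contributes at most $Tv+\tau^2\mathbb ES_i$.

Let $z_n^*$ be the value of $z_n$ when every $y_n$ is replaced by $\mu^{r_n}$. With $z_0^*=0$,

$$z_n^*=(1-\sqrt a)z_{n-1}^*+\mu^{r_n}-\mu^{r_{n-1}}.$$

Young's convolution inequality and (7) give $\sum_n\|z_n^*\|^2\le4\tau S_i/a$. Since $h_{n-1}$ is a fixed convex combination of $y_0,\dots,y_{n-1}$, we also have $\mathbb E\|z_n-z_n^*\|^2\le4v$. Thus

$$Z:=\tau\sum_{1\le n<M}\mathbb E\|z_n\|^2\lesssim Tv+\tau^2\mathbb ES_i/a .$$

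As $y_n-h_n=(1-\sqrt a)z_n$, the second part contributes at most $Z/\delta$.

Finally, $e_n$ equals $(1-a)e_{n-1}$ plus the compression error of $m_n$. With $\omega=1/\delta-1$,

$$\mathbb E\|e_n\|^2\le(1-a)^2\mathbb E\|e_{n-1}\|^2+2\omega a\,\mathbb E\|z_n\|^2+2\omega a^2\,\mathbb E\|h_{n-1}-o_n\|^2. \tag{8}$$

*Case $s=0$.* Here $e_0=0$, $h_{n-1}-o_n=-e_{n-1}$ and $a=\delta/2$. Since $(1-a)^2+2\omega a^2\le1-a$, summing (8) gives $\tau\sum_n\mathbb E\|e_n\|^2\le2Z/\delta$.

*Case $s\ge1$.* Here $\mathbb E\|e_0\|^2\le(2a/\delta)\mathbb E\|y_0\|^2$. Put $M'=\min\{M,1/a\}$. Convexity gives

$$\sum_{n<M}\|h_n\|^2\le M'\|y_0\|^2+\sum_{1\le n<M}\|y_n\|^2.$$

Also, $\mathbb E\|y_n\|^2\le v+2\zeta_i^2+2\mathbb E\|\nabla F(w^{r_n})\|^2$. Cycles 0 and 1 read $w^0$, where $\|\nabla F\|^2\le2L\Delta$. The later reads are uniform, so $\tau\sum_{2\le n<M}\mathbb E\|\nabla F(w^{r_n})\|^2\le R$. Unrolling (8) now gives

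$$\tau\sum_n\mathbb E\|e_n\|^2\lesssim\frac Z\delta+\frac a\delta\Big(Tv+T\zeta_i^2+R+\frac\tau aL\Delta\Big).$$

The claim follows from $a/\delta\le\min\{s,1/\delta\}$. $\square$

**Proof of Theorem 1.** Order all cycles by their starting times, with the initial cycles first. Within a cycle, list $y_n-\bar\mu_{n-2}$ and then the compression errors. The models available to a cycle depend only on cycles that started earlier, so this list is a martingale difference sequence. Each $\xi_{i,n}$ is a fixed linear combination of the entries belonging to device $i$. The $\xi$'s of different devices are therefore orthogonal in $L^2$.

Since $|A|\ge N/2$, omitting the inactive devices changes the mean gradient by at most $|A|^{-1}\sum_{i\notin A}\zeta_i\lesssim\zeta\sqrt{s/N}$.

Let $V$ be the sum of the last two terms in Theorem 1. By (6) and Lemmas 1 and 2,

$$\mathcal E:=\sum_{t<T}\mathbb E\|g^t-\nabla F(w^t)\|^2\lesssim TV+\frac1{N^2}\sum_i\phi_i\mathbb ES_i+\frac sNR+\frac{L\Delta}{N^2}\sum_i\frac{\tau_i}{\delta_i}.$$

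Assumption 3 gives $\mathbb ES_i\le L^2S$, and Assumption 3′ gives $\sum_i\mathbb ES_i\le NL^2S$. In either case the second term is at most $\Lambda^2L^2S$. Since $\tau_i^2/\delta_i^2\le(s+1)\phi_i$, Cauchy–Schwarz bounds the last term by $\Lambda L\Delta$.

For $\eta\le1/(2L)$, smoothness gives

$$F(w^{t+1})\le F(w^t)-\frac\eta2\|\nabla F(w^t)\|^2-\frac1{4\eta}\|w^{t+1}-w^t\|^2+\frac\eta2\|g^t-\nabla F(w^t)\|^2 .$$

Summing yields $R+S/(2\eta^2)\le2\Delta/\eta+\mathcal E$. For small $c$, the $R$ and $S$ terms of $\mathcal E$ are absorbed on the left, and $\Lambda L\Delta\le\Delta/\eta$. Hence $R\lesssim\Delta/\eta+TV$. $\square$

**Proof of Corollary 1.** Both schedules have $\tau_i\Theta\ge\alpha_i$, so the cycles in (2) fit their periods. Moreover,

$$\frac1{k_i\delta_i}\le\frac{\alpha_i}{\tau_i\Theta}+\frac{\gamma_i}{\tau_i^2\Theta^2},\qquad\frac{\tau_i^2}{a_i\delta_i}\le2(s+1)\tau_i^2+\frac{2\beta_i^2}{(s+1)\Theta^2}. \tag{9}$$

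*Schedule (3).* A device with period $\tau$ has a rank below $4N/\tau^2$ in $\alpha$ or $\gamma$. Hence $n_i\tau_i^2\le8N$ and $(s+1)\tau_i^2\le4N$. With (9) and the upload term of $\Psi_s$, this gives $\phi_i\lesssim N$. Also,

$$\sum_i\frac{\alpha_i}{\tau_i}\le\sum_{m>s}\sqrt{m/N}\,\alpha_{(m)},\qquad\sum_i\frac{\gamma_i}{\tau_i^2}\le\frac1N\sum_{m>s}m\gamma_{(m)} .$$

*Schedule (4).* Each of the three nonconstant sequences $(u_m)_{m>s}$ in (4) satisfies $\sum mu_m^2\le N^2$. Any $r$ distinct positive integers sum to at least $r^2/2$, so

$$\sum_{l\ge1}4^l\,\#\{m:u_m>2^{l-1}\}^2\lesssim\sum_mmu_m^2\le N^2.$$

Thus $\sum_in_i\tau_i^2\lesssim N^2$. Since $m\ge s+1$, also $(s+1)\sum_i\tau_i^2\lesssim N^2$. With (9), this gives $\sum_i\phi_i\lesssim N^2$. Finally,

$$\sum_i\alpha_i/\tau_i\le Z_\alpha^{3/2}/N,\qquad\sum_i\gamma_i/\tau_i^2\le Z_\gamma^2/N^2 .$$

In both cases $\Lambda\lesssim1$, and the sampling and joint terms of $\Theta$ give $\lambda^2\sum_i1/(k_i\delta_i)\le2N^2$. All periods are at most $2N$, and $\beta_i/(s+1)\le N\Theta$ on $A$. So cycle 0 takes time $O(N\Theta)$. Apply Theorem 1 with $K\le T\le K+2N$. $\square$

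Running Corollary 1 at a small constant multiple of $\varepsilon$ proves the upper bounds in Theorems 2 and 3.

## Appendix B. Proofs of the Lower Bounds

### B.1 Hiding coordinates

We construct sample losses $f_i(x,\xi)$ on $\mathbb R^M$, with means $f_i$ and average $f$. Write $x_{\mathcal K}$ for $x$ with the coordinates outside $\mathcal K$ set to zero.

Each party has a set $\mathcal K$ of *known* coordinates. An *exposure rule* with threshold $\nu>0$ assigns to a call a set $\mathcal K'\supseteq\mathcal K$, depending only on $i,\xi,\mathcal K$ and $x_{\mathcal K}$. It must have this property: if $|x_k|<\nu$ for all $k\notin\mathcal K$, then $\nabla f_i(x,\xi)$ is supported on $\mathcal K'$ and equals $\nabla f_i(x_{\mathcal K'},\xi)$.

We use either the identity compressor or the *erasure compressor*. The latter delivers $x/\delta$ with probability $\delta$ and otherwise returns $0$. Both satisfy (1).

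A completed call adds $\mathcal K'$ to the caller's set. A delivered upload makes public everything its sender knew when the upload began.

**Lemma 3.** Suppose the $f_i$ satisfy Assumption 3 or 3′ with constant $O(1)$, and $\langle\nabla f(x),x\rangle$ is bounded below. Let $0<c_0\le1$. Suppose that, however calls and uploads are chosen from past information, the following holds at time $\mathcal T$ with probability at least $3/4$: $\|\nabla f(x)\|\ge c_0$ whenever all coordinates unknown to the server are smaller than $\nu$ in absolute value.

Then, for large $d$, every algorithm has $\mathbb E\|\nabla\tilde f(\hat w)\|^2\ge c_0^2/32$ at time $\mathcal T$ on some instance $\tilde f$ on $\mathbb R^d$. This instance has smoothness $O(1)$ in the same sense. Its variance, heterogeneity and initial gap at $0$ are no larger than those of $f$.

*Proof.* Choose a smooth $\varrho$ with $0\le\varrho'\le1$, $\varrho(r)=r$ on $[0,1]$, and $\varrho=2$ on $[3,\infty)$. For large $D$, put $\rho(w)=D\varrho(\|w\|/D)\,w/\|w\|$. Let $U$ be a uniformly random $d\times M$ matrix with orthonormal columns, and set

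$$\tilde f_i(w,\xi)=f_i(U^\top\rho(w),\xi)+\tfrac{c_0}2\sqrt{1+\|w\|^2}.$$

The Jacobian of $\rho$ has norm at most one and is $O(1/D)$-Lipschitz. For large $D$, the gradients $\nabla f_i$ are $O(D)$ on the ball of radius $2D$, individually or in mean square as appropriate. The regularity claims follow.

Let $x=U^\top\rho(w)$. If $\|w\|\le D$, then $\|\nabla\tilde f(w)\|\ge\|\nabla f(x)\|-c_0/2$. If $\|w\|>D$, the lower bound on $\langle\nabla f(x),x\rangle$ makes the radial derivative of $\tilde f$ at least $c_0/4$ for large $D$.

Consider an *ideal run*, in which answers are computed from the restriction of $\nabla f_i(x_{\mathcal K'},\xi)$ to $\mathcal K'$. Such an answer uses only the columns of $U$ in $\mathcal K'$.

Fix $k$. Modify this run so that a device stops calling and uploads zeros once it knows $k$. The modified run does not use $U_k$. Until $k$ becomes public, every party that does not know $k$ has the same view in both runs.

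There are at most $Q=1+\sum_i(1+\mathcal T/\alpha_i)$ query and output points. Given the other columns, $U_k$ is uniform on the unit sphere of a subspace of dimension $d-M+1$. By Markov's inequality and a union bound, the probability that some party in the ideal run uses a point with an unknown coordinate of size at least $\nu$ is at most

$$\frac{4D^2MQ}{\nu^2(d-M+1)}.$$

For large $d$ this is below $1/4$. Outside this event, the real and ideal runs coincide. So $\|\nabla\tilde f(\hat w)\|\ge c_0/4$ with probability at least $1/2$. Averaging fixes $U$. $\square$

### B.2 A chain with gates

Let $\Gamma(y)$ equal $0$ for $y\le1$, $\sin^2(\frac\pi2(y-1))$ on $[1,2]$, and $1$ for $y\ge2$. Then $\Gamma'^2=\pi^2\Gamma(1-\Gamma)$. Put $\psi(y)=\Gamma((y+9)/6)$ and $\chi(y)=\int_0^{-y}\Gamma$. Note that $\psi'\ge\pi/24$ on $[-2,2]$.

For $y\in\mathbb R^J$, let $u_l=\Gamma(y_l)$, with $u_0=1$ and $u_{J+1}=0$. Define

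$$\theta_j=u_j\prod_{l>j}(1-u_l),\qquad P_j=\theta_j\psi(y_{j+1}),\qquad Q_\kappa=\sum_{l=1}^J\big[\chi(y_l)-\kappa u_l-u_{l+1}\psi(y_l)\big].$$

We call $P_j$, for $0\le j<J$, the $j$-th *gate*. For constant $\kappa$, the function $Q_\kappa$ is $O(1)$-smooth and at least $-O(J)$.

**Lemma 4.** If functions $c_0,\dots,c_J$ have values, gradients and smoothness constants $O(1)$, then so does $\sum_j\theta_jc_j$.

*Proof.* First let the $c_j\in[-1,1]$ be constants, and put $P=\sum\theta_jc_j$. The number $\theta_j$ is the probability that $j$ is the last success in independent trials with probabilities $u_l$. Hence $P$ is multilinear in $u$, and for $l<k$,

$$|\partial_{u_l}P|\le2\prod_{r>l}(1-u_r),\qquad|\partial_{u_l}\partial_{u_k}P|\le2\prod_{r>l,\,r\ne k}(1-u_r).$$

Since $\Gamma'(y_l)^2\le\pi^2u_l$, we get $\|\nabla P\|^2\lesssim\sum_l\theta_l\le1$. The squared off-diagonal Hessian entries sum to at most a constant times

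$$\sum_{l<k}u_lu_k\prod_{r>l,\,r\ne k}(1-u_r).$$

This is at most one, because each summand is the probability that $l,k$ are the last two successes. The diagonal entries are bounded almost everywhere.

For variable $c_j$, use the product rule. Applied to a unit vector $e$, the cross term is $\sum_j\langle\nabla c_j,e\rangle\nabla\theta_j$, which the constant case bounds. $\square$

Let $o_j\in[0,1]$ be independent of $y$. The bound $|\partial_{u_l}P|\le2$ shows that $f=Q_3-\sum_jo_jP_j$ satisfies

$$-\partial_{y_l}f\ge\Gamma(-y_l)+\Gamma'(y_l)+(u_{l+1}+\theta_{l-1}o_{l-1})\psi'(y_l). \tag{10}$$

These partial derivatives are bounded and vanish for $y_l\ge3$. Thus $\lang\nabla_yf,y\rang$ is bounded below.

**Lemma 5.** Suppose (10) holds, $y_J\le1$ and $\|\nabla_yf\|\le1/20$. Then some $j<J$ satisfies

$$\sum_{l\le j}(1-u_l)+\sum_{l>j}u_l\le\tfrac12\qquad\text{and}\qquad o_j<1 .$$

*Proof.* By (10), $\sum_l\min\{u_l,1-u_l\}\le2\pi^{-2}\sum_l\Gamma'(y_l)^2\le1/2$. Let $j<J$ be the last index with $u_j>1/2$. Then $\theta_j\ge1/2$.

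If $u_l\le1/2$, then $y_l\le3/2$ and $\Gamma(-y_l)+\psi'(y_l)/2\ge\pi/48>1/20$. So (10) forces $u_{l+1}+\theta_{l-1}o_{l-1}<1/2$. This excludes any $l<j$ with $u_l\le1/2$. Applied to $l=j+1$, it gives $o_j<1$. $\square$

### B.3 Groups and scaling

Let $s=s(C)\le N/4$, so that $s+1\le N/2$. Put $m_q=2^q(s+1)$ for those $q\ge0$ with $m_q\le N/2$.

Fix one of the three sorted lists, say $x$. Let $\mathcal G_0$ contain ranks $1,\dots,m_0$, and let $\mathcal G_q$ contain ranks $m_{q-1}+1,\dots,m_q$. Then $M_q=|\mathcal G_q|\ge\max\{s+1,m_q/2\}$, and the entries in $\mathcal G_q$ are at least $x_{(m_q)}$. Every rank $m>s$ lies in some interval $[m_q,4m_q)$. For the fixed exponents $a,b\ge0$ used below, this gives

$$\sum_{m>s}m^ax_{(m)}^b\lesssim\sum_qM_q^{a+1}x_{(m_q)}^b. \tag{11}$$

We choose amplitudes $r_q\ge0$ with $\sum r_q^2=1$, omit groups with $r_q=0$, and call $r_q^2$ the *weight* of group $q$. Put

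$$H_q=r_qN/M_q,\qquad p_q=\min\{1,C_1H_q^2/\lambda^2\},\qquad J=\lfloor c_1K\rfloor,$$

with $p_q=1$ if $\sigma=0$. Each call in $\mathcal G_q$ draws $\xi\sim\mathrm{Bernoulli}(p_q)$.

Both constructions will have:

- smoothness $O(1)$ and initial gap $O(J)$;
- mean squared heterogeneity $O(N/(s+1))$;
- variance $O(H_q^2(1/p_q-1))$ in group $q$.

After Lemma 3, rescale so that gradients are multiplied by $8\varepsilon/c_0$ and the smoothness constant is at most $L$. For suitable absolute $c_1,C_1,C$, the gap is at most $\Delta$, Assumptions 1 and 2 hold, and the expected squared gradient exceeds $\varepsilon^2$. We may also assume $J\ge2N$. It remains to verify the listed properties and the hypotheses of Lemma 3.

### B.4 Proof of the lower bound in Theorem 2

We run one chain per group, in separate coordinates, and use the erasure compressor. Let $\mathcal O$ be the set of devices in no group, so $|\mathcal O|\ge N/2$. Put $\mu_q=\sqrt{M_q/N}$.

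Chain $q$ has length $J_q=2\lfloor\mu_qJ/2\rfloor\ge\mu_qJ/2$. In its coordinates $x^q$, it contributes to $f$ the term

$$\frac{r_q^2}{\mu_q}\Big(Q_3-\sum_{j<J_q}P_j\Big)(\mu_qx^q/r_q).$$

Every device holds the $Q_3$ part. The even gates are held only by $\mathcal G_q$, with multiplier $(N/M_q)\xi/p_q$. The odd gates are held only by $\mathcal O$, with multiplier $N/|\mathcal O|$.

**Regularity.** By Lemma 4, the squared mean-square smoothness constant of block $q$ is $O(\mu_q^2N/M_q)=O(1)$. The blocks are orthogonal, so Assumption 3′ holds with constant $O(1)$. The gap is $O(\sum r_q^2J_q/\mu_q)=O(J)$. The heterogeneity is $O(1+H_q)$ on $\mathcal G_q$ and $O(1)$ on $\mathcal O$. Its mean square is therefore $O(\sum r_q^2N/M_q)=O(N/(s+1))$. Lemma 4 also gives the variance bound.

**Exposure.** Initially nothing is known. A caller who knows the first $j$ coordinates of a chain learns coordinate $j+1$ only if it holds gate $j$ with a nonzero multiplier. This is an exposure rule with $\nu=\min_qr_q/\mu_q$, because $\Gamma$ and $\chi$ vanish on $(-1,1)$.

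Thus $\mathcal G_q$ learns even coordinates only when they become public, and $\mathcal O$ learns odd ones only then. Suppose an even prefix has just become public, counting the empty prefix at time 0. To publish the next coordinate, a group member needs a call with $\xi=1$ followed by a delivered upload. Uploads completed within a window of length $h$ have total rate at most $h/\beta_i$. The conditional probability that this step takes less than $h$ is therefore at most

$$\pi_q(h)=\sum_{i\in\mathcal G_q}\min\{1,p_q\lfloor h/\alpha_i\rfloor\}\min\{1,h/\beta_i\}.$$

Suppose $\Theta>0$ satisfies $\pi_q(\Theta/\mu_q)\le1/16$ for every $q$. To finish chain $q$ by time $\mathcal T=J\Theta/8$, at least half of its $J_q/2$ steps must take less than $\Theta/\mu_q$. By Markov's inequality, this has probability at most $1/8$.

With probability at least $3/4$, the unfinished chains therefore have total weight at least $1/2$. Lemma 5 with all $o_j=1$ shows that each has gradient norm above $r_q/20$. So Lemma 3 applies with $c_0=1/30$, and $\mathcal T^*\gtrsim K\Theta$.

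**The four terms.** We choose the list and the weights separately for each term.

1. *Delay.* Sort by $\alpha$ and use a single group. The value $\Theta=\mu_q\alpha_{(m_q)}/2$ gives $\pi_q=0$. Maximize over $q$.
2. *Upload.* Sort by $\beta$ and use only $\mathcal G_0$. The value $\Theta=\mu_0\beta_{(s+1)}/(16(s+1))$ is admissible.
3. *Sampling.* Sort by $\alpha$. Put $b_q=\lambda^2M_q\mu_q\alpha_{(m_q)}/N^2$ and $r_q^2=b_q/\sum b_{q'}$. Then $\pi_q(\Theta/\mu_q)\le C_1r_q^2\Theta/b_q$, so $\Theta=c\sum b_q$ is admissible.
4. *Joint.* Sort by $\gamma$. Put $b_q=\lambda^2M_q\mu_q^2\gamma_{(m_q)}/N^2$ and $r_q^2=b_q/\sum b_{q'}$. Then $\pi_q(\Theta/\mu_q)\le C_1r_q^2\Theta^2/b_q$, so $\Theta^2=c\sum b_q$ is admissible.

The last two cases are needed only when $\sigma>0$. By the covering of ranks and (11), each $\Theta$ is at least a constant times the corresponding term of $\Psi_s$. $\square$

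### B.5 Proof of the lower bound in Theorem 3

We may assume $\sigma>0$. Sort by $\alpha$ and use the identity compressor.

This time a single chain drives all groups. At stage $j$, it forces a scalar $z$ to stay near $j$. As $z$ advances, each group pushes on a sequence of hidden coordinates, which we call *keys*. Gate $j$ opens only when enough of the current keys have moved.

Put $\ell_q=\lceil H_q\rceil$. The variables are $y\in\mathbb R^J$, $z\in\mathbb R$, and keys $x_{q,l}$ for $0\le l\le J/\ell_q$. Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to one on $[-3,3]$ and supported in $[-4,4]$. Put $\bar\vartheta(v)=\int_0^v\vartheta$, and define

$$V_q=r_q\ell_q\sum_l\vartheta(z/\ell_q-l)\,\bar\vartheta(x_{q,l}/\ell_q),\qquad W=\tfrac12\sum_{q,l}\big(|x_{q,l}|-r_q/4\big)_+^2,$$

$$o_j=\Gamma\Big(4\sum_qr_q^2\,\Gamma\big(4x_{q,\lfloor j/\ell_q\rfloor}/r_q\big)\Big),\qquad B=\sqrt{(z-n)^2+\upsilon^2},$$

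where $n=\sum_{l=1}^Ju_l$ and $\upsilon=1+\sum_{l=1}^Ju_l(1-u_l)$. For an absolute constant $\kappa$ fixed below, let

$$f_0=W+\kappa B+Q_{3+2\kappa}-\sum_{j<J}o_jP_j,\qquad f=f_0-\sum_qV_q .$$

A device in $\mathcal G_q$ has sample loss $f_0-(N/M_q)(\xi/p_q)V_q$. All other devices have $f_0$.

**Regularity.** Call a key *active* if $|z/\ell_q-l|\le4$. Each group has at most nine active keys. So $V_q$ has gradient $O(r_q)$ and smoothness $O(r_q/\ell_q)=O(M_q/N)$.

Since $\sum r_q^2=1$, each $o_j$ has gradient and smoothness $O(1)$, and Lemma 4 applies to the gates.

The map $(y,z)\mapsto(z-n,\upsilon)$ has squared Jacobian norm $O(\upsilon)$, by $\Gamma'^2=\pi^2\Gamma(1-\Gamma)$. Its component Hessians are diagonal and bounded. The Hessian of the Euclidean norm at its image is at most $1/\upsilon$. Hence $B$ is $O(1)$-smooth, and so is every $f_i$.

From $|\bar\vartheta(v)|\le|v|$ we get $W-\sum V_q\ge-7$, so the gap is $O(J)$. The heterogeneity is $O(H_q+\sum r_{q'})$ on $\mathcal G_q$ and $O(\sum r_{q'})$ elsewhere. Its mean square is $O(N/(s+1))$, because $(\sum r_q)^2\le\sum r_q^2N/M_q$. The variance bound follows from $\|\nabla V_q\|\lesssim r_q$.

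As $|\partial_{u_l}B|\le2$, inequality (10) still holds, and $\langle\nabla_yf,y\rangle$ is bounded below as before. Also $z\,\partial_zB\ge-J$ and $\langle\nabla W,x\rangle\ge0$. Each remaining contribution to a $z$- or key derivative is bounded and has bounded support in that coordinate. So the inner product of $\nabla f$ with $(x,y,z)$ is bounded below.

**No early stationary point.** Suppose $y_J\le1$ and $\|\nabla f\|\le1/20$, and take $j$ from Lemma 5. Then $|n-j|\le1/2$ and $\upsilon\le2$.

The key gradients of the gates and of $\sum V_q$ are $O(1)$, so $\|\nabla W\|=O(1)$. Hence the squares of the active keys sum to $O(1)$. By Cauchy–Schwarz,

$$\Big|\partial_z\sum_qV_q\Big|\lesssim\sum_{\text{active}}r_q|x_{q,l}|\lesssim1.$$

Let $C_2$ bound the left side. It does not depend on $\kappa$, so we may choose $\kappa=3(C_2+1)$. If $|z-n|\ge1$, then $|\partial_zB|\ge1/\sqrt5$, contradicting $|\partial_zf|\le1/20$. Therefore $|z-j|\le2$.

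Consider the current key of group $q$, with $l=\lfloor j/\ell_q\rfloor$. We now have $\vartheta(z/\ell_q-l)=1$. Suppose $x_{q,l}<r_q/2$. Then $-\partial_{x_{q,l}}f\ge3r_q/4$, for the following reasons:

- The gates contribute nonnegatively.
- If $x_{q,l}\ge-3\ell_q$, then $V_q$ contributes $r_q$ and $W$ subtracts at most $r_q/4$.
- If $x_{q,l}<-3\ell_q$, then $W$ contributes more than one and $V_q$ contributes nonnegatively.

Such groups thus have total weight below $1/2$. It follows that $o_j=1$, contradicting Lemma 5. So $\|\nabla f\|>1/20$ whenever $y_J\le1$.

**Exposure.** Take $\nu=\min_qr_q/4$, and let $z$ be public from the start. A call in $\mathcal G_q$ with $\xi=1$ exposes that group's active keys. A caller who knows $y_1,\dots,y_j$ learns $y_{j+1}$ if the keys $x_{q,\lfloor j/\ell_q\rfloor}$ that it knows have total weight above $1/4$.

This is an exposure rule. Keys smaller than $\nu$ affect neither $W$ nor any $o_j$ locally. If the known weight is at most $1/4$, then $o_j$ vanishes locally.

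Let $X_q$ be the number of keys of group $q$ exposed to anyone by time $\mathcal T$. Regardless of communication,

$$\mathbb EX_q\le9p_qM_q\mathcal T/\alpha_{(m_q)} .$$

The groups with $H_q<1/4$ have total weight at most $\sum_q(M_q/4N)^2\le1/16$. All others have $\ell_q\le5H_q$. A key is current for at most $\ell_q$ stages. Summing the exposure condition over $j<J$ shows that exposing $y_J$ requires

$$Y:=\sum_{q:H_q\ge1/4}r_q^2\ell_qX_q\ge3J/16 .$$

Put $b_q=\lambda^2M_q^2\alpha_{(m_q)}/N^3$ and $Z=\sum_qb_q^{2/3}$, and choose $r_q^2=b_q^{2/3}/Z$. Then

$$\mathbb EY\lesssim\mathcal T\sum_q\frac{r_q^5}{b_q}=\frac{\mathcal T}{Z^{3/2}} .$$

At time $\mathcal T=cJZ^{3/2}$, the coordinate $y_J$ is therefore unknown with probability at least $3/4$. Lemma 3 gives $\mathcal T^*\gtrsim KZ^{3/2}$. By (11),

$$Z^{3/2}\gtrsim\frac{\lambda^2}{N^3}\Big(\sum_{m>s}(m\alpha_{(m)}^2)^{1/3}\Big)^{3/2}.\qquad\square$$

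## References

1. J. Song, J. Luo, R. Lu, S. Xie, B. Chen, Z. Wang. A joint approach to local updating and gradient compression for efficient asynchronous federated learning. arXiv:2407.05125.
2. T. Ortega, H. Jafarkhani. Quantized and asynchronous federated learning. arXiv:2410.00242.
3. Analysis of asynchronous federated learning: Unraveling the interactions between gradient compression, delay, and data heterogeneity. arXiv:2504.19903.
4. A. Tyurin, P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. NeurIPS, 2023.
5. A. Maranjyan, P. Richtárik. Ringleader ASGD: The first asynchronous SGD with optimal time complexity under data heterogeneity. arXiv:2509.22860.
6. A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735.
7. A. Tyurin, M. Pozzi, I. Ilin, P. Richtárik. Shadowheart SGD: Distributed asynchronous SGD with optimal time complexity under arbitrary computation and communication heterogeneity. arXiv:2402.04785.
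8. G. Begunov, A. Tyurin. Scalable distributed stochastic optimization via bidirectional compression: Beyond pessimistic limits. arXiv:2605.07795.
9. E. Gorbunov, K. Burlachenko, Z. Li, P. Richtárik. MARINA: Faster non-convex distributed learning with compression. ICML, 2021.
10. A. Tyurin, P. Richtárik. DASHA: Distributed nonconvex optimization with communication compression, optimal oracle complexity, and no client synchronization. arXiv:2202.01268.
11. I. Fatkhullin, A. Tyurin, P. Richtárik. Momentum provably improves error feedback! arXiv:2305.15155.
12. A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.
13. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. arXiv:1710.11606.
14. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. arXiv:1912.02365.
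15. X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. NeurIPS, 2022.
16. S. Vargaftik, R. Ben Basat, A. Portnoy, G. Mendelson, Y. Ben-Itzhak, M. Mitzenmacher. DRIVE: One-bit distributed mean estimation. NeurIPS, 2021.
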